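\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rank}{\operatorname{rank}}

\title{A Spectral Classification of\\ Generalized Threshold Network Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Join two vertices when their independent weights, drawn from a positive density on an
open subset of $\R^d$, satisfy a fixed relation. The set and the relation are assumed
semialgebraic or, more generally, definable in $\R_{\mathrm{an,exp}}$.
We prove that the spectral distribution converges without rescaling if and only if the
relation is, locally and outside a null set of weights, a linear combination of threshold
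relations. If a polynomial of degree $k\ge2$ in such relations is needed, then $k\le d$ and
the bulk of the spectrum has scale $(\log n)^{k-1}$. In every other case the scale is at
least $n^{1/4}$. We also characterize the hereditary graph classes with tight spectral
distributions.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

A \textit{generalized threshold network model} $\mathcal{G}_n(X,W)$ consists of an open set
$\Omega\subset\R^d$, a random vector $X$ in $\Omega$ and a symmetric function
$W:\Omega\times\Omega\to\{0,1\}$, called the \textit{connection rule}.
Vertex $i\in\{1,\dots,n\}$ carries the weight $X_i$, where $X_1,X_2,\dots$ are independent and
distributed as $X$, and the adjacency matrix $A$ has entries
\[
A_{ij}=W(X_i,X_j)\quad(i\ne j),\qquad A_{ii}=0 .
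\]
The \textit{spectral distribution} $\mu_n$ puts mass $1/n$ on each eigenvalue of $A$.
The threshold network model is the case $d=1$, $W(x,y)=I(x+y>\theta)$, where $I$ denotes an
indicator. We make two standing assumptions.
\begin{enumerate}
\item[(A1)] $\Omega$ and $W$ are \textit{tame}, that is, definable in the o-minimal structure
$\R_{\mathrm{an,exp}}$. This covers every rule given by finitely many inequalities built from
polynomials, exponentials, logarithms and real powers.
\item[(A2)] $X$ has a density $p$ which is positive almost everywhere on $\Omega$.
\end{enumerate}

Such graphs belong to the hidden variable models of complex networks \cite{ccdm}.
Vector weights and general rules were considered by Ide--Konno--Masuda \cite{ikm}.
Geographical threshold graphs \cite{mmk}, dense random geometric graphs, random interval
graphs and random permutation graphs are all of this form.

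For a dense graph the second moment of $\mu_n$ has order $n$, and in the Erd\H{o}s--R\'enyi
model the eigenvalues must be divided by $\sqrt n$. Ide--Konno--Obata \cite{iko} found a
different behaviour in the threshold network model. Extending the rank theorem of Bose--Sen
\cite{bs}, they computed the multiplicities of $-1$ and $0$, and for certain discrete weights
they showed that $\mu_n$ converges with no rescaling at all.
See \cite{dhj} for the Laplacian spectrum and \cite{mmt} for a survey.
For a general rule the eigenvalues of order $n$ are described by the integral operator with
kernel $W$ \cite{kg,bor}, but they carry a vanishing part of the mass of $\mu_n$.

Our aim is to find all rules for which the phenomenon of \cite{iko} occurs, and to measure
how it fails for the others. A \textit{threshold rule} is a function $I(f(x)>g(y))$, where $f$
and $g$ are real analytic with nowhere vanishing gradients. The \textit{degree} $\deg W$ is
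the least $k\ge0$ with the following property: there is a set $\Omega_0\subset\Omega$ of full
measure such that, near every point of $\Omega_0\times\Omega_0$, the rule $W$ agrees almost
everywhere with a polynomial of degree at most $k$ in finitely many threshold rules.
If there is no such $k$, we put $\deg W=\infty$.
We say that the \textit{bulk scale is at least} $a_n$ if for some $c>0$
\[
\liminf_{n\to\infty}\mu_n(|\lambda|>ca_n)\ge c\quad\text{a.s.},
\]
and that it is \textit{at most} $a_n$ if for every $\varepsilon>0$ there is $C$ with
\[
\limsup_{n\to\infty}\mu_n(|\lambda|>Ca_n)\le\varepsilon\quad\text{a.s.}
\]
It \textit{equals} $a_n$ if both hold. Under (A1) and (A2), Theorems \ref{thm:conv} and
\ref{thm:main} show that there are exactly three cases.
\begin{enumerate}
\item[(1)] $\deg W\le1$. Then $\mu_n$ converges almost surely to a non-random probability
measure, and the distribution functions converge uniformly.
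\item[(2)] $2\le\deg W\le d$. Then the bulk scale equals $(\log n)^{\deg W-1}$.
\item[(3)] $\deg W=\infty$. Then the bulk scale is at least $n^{1/4}$ and at most
$n^{(d-1)/(2d)}$.
\end{enumerate}
Thus, among tame rules, sums of thresholds are the only source of an unscaled limit.

The closest precedents lie outside network theory. Parcet--de la Salle--Tablate \cite{pst}
proved that, near a transverse point of a smooth boundary, an indicator function is a bounded
Schur multiplier on $S_p$ ($1<p<\infty$, $p\ne2$) exactly when a curvature vanishes, and that
it then has the form $I(f(x)>g(y))$. The same curvature separates (3) from (1) and (2).
It cannot separate (1) from (2), which depends on how several pieces of the boundary meet.
For that we adapt the degree filtration of Varchenko--Gelfand \cite{vg}.
Chazelle \cite{cha} bounded middle singular values from below for specially constructed
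systems of boxes and half-planes, and finite differences were used for discrepancy bounds in
\cite{cms}.

Section 2 contains deterministic results, including the characterization of hereditary
classes. Section 3 describes the local structure of a connection rule, and Section 4 derives
lower bounds from it. The limit theorems are proved in Section 5, and Section 6 gives examples.
The letters $c$ and $C$ denote positive constants independent of $n$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Spectra of threshold matrices and hereditary classes}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $N(M,t)$ be the number of singular values of a matrix $M$ which exceed $t$.
It does not increase on passing to a submatrix, and
\begin{equation}\label{eq:basic}
\begin{gathered}
N(M+M',t+t')\le N(M,t)+N(M',t'),\\
N(M,0)=\rank M,\qquad N(M,t)\le \|M\|_F^2/t^2,
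\end{gathered}
\end{equation}
where $\|\cdot\|_F$ is the Frobenius norm. A \textit{threshold matrix} is a matrix
$(I(a_i>b_j))$ with real $a_i,b_j$. Our first estimate combines two standard decompositions
of a triangular matrix.

\begin{theorem}\label{thm:prod}
Let $M$ be the entrywise product of $k\ge1$ threshold matrices with at most $n$ rows and at
most $n$ columns. Then
\[
N(M,t)\le \frac{4n\lceil\log_2 2n\rceil^{k-1}}{t},\qquad t\ge1 .
\]
\end{theorem}

\begin{proof}
The rows and columns of a threshold matrix can be put in a single list so that an entry is $1$
exactly when its column precedes its row. Number the list in binary, starting from $0$, and
classify the entries $1$ by the leading digit in which the two positions differ. Each class is
a union of all-one blocks with disjoint rows and disjoint columns. Doing this for the first
$k-1$ factors, we write $M$ as a sum of $L=\lceil\log_2 2n\rceil^{k-1}$ matrices with disjoint
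supports, each of which is a direct sum of threshold matrices.

Cut the list of each of these threshold matrices into consecutive groups of length
$b=\lceil t\rceil$, the last one possibly shorter. If the list has length $m$, the entries
joining different groups form a matrix of rank at most $m/b$, and at most $b$ entries of each
row remain. Hence $M=M'+M''$ with $\rank M'\le 2nL/b$ and $\|M''\|_F^2\le nLb$.
Now apply \eqref{eq:basic}.
\end{proof}

For $k=1$ the tail is $O(1/t)$. The next theorem shows that this tail is forced in every
tight \textit{hereditary} class, meaning a class closed under taking induced subgraphs.
We write $A_G$ for the adjacency matrix of a graph $G$, $\mu(G)$ for its spectral distribution
and $|G|$ for its number of vertices. Condition (3) is a version, for principal minors, of the
determinant bound of discrepancy theory \cite{lsv}.

\begin{theorem}\label{thm:her}
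For a hereditary class $\mathcal{C}$ of finite graphs the following are equivalent.
\begin{enumerate}
\item[\upshape(1)] The family $\{\mu(G):G\in\mathcal{C}\}$ is tight.
\item[\upshape(2)] There are $K,c>0$ with $\mu(G)([-K,K])\ge c$ for all $G\in\mathcal{C}$.
\item[\upshape(3)] There is $C$ with $|\det A_G|\le C^{|G|}$ for all $G\in\mathcal{C}$.
\item[\upshape(4)] There is $C$ with $\mu(G)(|\lambda|>t)\le C/t$ for all $G\in\mathcal{C}$
and $t>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (4) implies (1), and (1) implies (2). Under (2), the diagonal entries of
$(A_G-iK)^{-1}$ have mean imaginary part $\int K(\lambda^2+K^2)^{-1}d\mu(G)\ge c/(2K)$.
By Cramer's rule some vertex $v$ satisfies
\[
|\det(A_G-iK)|\le (2K/c)\,|\det(A_{G-v}-iK)| .
\]
Induction gives $|\det A_G|\le|\det(A_G-iK)|\le(2K/c)^{|G|}$, which is (3).
Under (3), expansion in principal minors gives
\[
2^{N(A_G,t)/2}\le|\det(1+iA_G/t)|\le(1+C/t)^{|G|},
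\]
and (4) follows.
\end{proof}

The following lemma is a form of L\"uck's approximation argument \cite{luck,atv}, with a tail
bound in place of a bound on the degrees.

\begin{lemma}\label{lem:luck}
Let $G_n$ be graphs with $\mu(G_n)(|\lambda|>t)\le C/t$ for all $n$ and $t>0$.
If $\mu(G_n)\to\mu$ weakly, then the distribution functions converge uniformly.
\end{lemma}

\begin{proof}
Put $\pi_n=\mu(G_n)$. The product of $\lambda_i-\lambda_j$ over all ordered pairs of indices
with $\lambda_i\ne\lambda_j$ is a nonzero algebraic integer fixed by the Galois group, so its
modulus is at least $1$. Since $|s-t|\le(1+|s|)(1+|t|)$ and $\int\log(1+|\lambda|)\,d\pi_n$ is
bounded, we get
\[
(\pi_n\otimes\pi_n)(0<|s-t|<\eta)\le C/\log(1/\eta),\qquad 0<\eta<1 .
\]
Suppose $\mu(\{a\})=m>0$. Choose intervals $J_n$ shrinking to $a$ with $\pi_n(J_n)\to m$.
Then $\sum_{\lambda\in J_n}\pi_n(\{\lambda\})^2\to m^2$, so the heaviest point $\alpha_n$ of
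$J_n$ has mass tending to $m$. All conjugates of $\alpha_n$ have the same mass. For large $n$
there are therefore at most $2/m$ of them, and the tail bound confines them to a fixed
interval. Only finitely many algebraic integers have these properties, so $\alpha_n=a$
eventually. Thus the mass of every atom of $\mu$ is the limit of the corresponding masses.
Together with weak convergence this gives uniform convergence.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Local structure of connection rules}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We use the following facts about tame sets \cite{dm1,dm2}.
\begin{itemize}
\item Tameness is preserved by first-order definitions, for example by images, closures and
derivatives.
\item Given finitely many tame sets and maps, the ambient space has a finite partition into
\textit{cells}, which are tame connected analytic submanifolds, such that each set is a union
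of cells and each map is analytic on the cells in its domain.
\item A tame set with finite fibres over $\R^d$ is, over each cell of a suitable partition of
$\R^d$, a finite disjoint union of graphs of analytic maps.
\item If $S\ne\emptyset$ is tame, then $\dim(\overline S\setminus S)<\dim S$. In particular,
boundaries of tame sets are null, and null tame sets have null closures.
\item The fibres of a tame set have a bounded number of connected components.
\end{itemize}

Suppose that near a point $W=I(F>0)$ almost everywhere, where $F$ is analytic and vanishes at
the point while $\nabla_xF$ and $\nabla_yF$ do not. Consider at that point the bilinear form
\[
\partial_x\partial_yF\quad\text{on}\quad(\nabla_xF)^\perp\times(\nabla_yF)^\perp .
\]
Its rank does not depend on the choice of $F$. The largest rank that occurs is the
\textit{curvature rank} $r(W)\in\{0,\dots,d-1\}$. We put $r(W)=0$ if there is no such point.

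\begin{proposition}\label{prop:local}
Assume $r(W)=0$. There is a set $\Omega_0\subset\Omega$ of full measure with the following
property. Near each $z_0\in\Omega_0\times\Omega_0$ there are analytic functions
$f_1(x),\dots,f_q(x)$ and $g_1(y),\dots,g_q(y)$, $q\ge0$, with nonvanishing gradients, such
that each $\delta_l=f_l(x)-g_l(y)$ vanishes at $z_0$ and
\begin{enumerate}
\item[\upshape(a)] $W$ agrees almost everywhere with a function which is locally constant
outside the zero sets of the $\delta_l$;
\item[\upshape(b)] for every nonempty $S\subset\{1,\dots,q\}$, the maps $f_S=(f_l)_{l\in S}$
and $g_S=(g_l)_{l\in S}$ are submersions into one and the same submanifold of $\R^S$.
\end{enumerate}
\end{proposition}

\begin{proof}
We obtain $\Omega_0$ by discarding countably many null sets.

\textit{Step 1: the jump set.}
Partition $\Omega\times\Omega$ into cells on which $W$ is constant. Let $\Sigma$ be the closure
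of the union of the cells of dimension at most $2d-2$ and of the sets
$\overline\Gamma\setminus\Gamma$ for the cells $\Gamma$ of dimension $2d-1$. Then
$\dim\Sigma\le2d-2$. Near a point outside $\Sigma$, the rule is either constant or constant on
each side of an analytic hypersurface. Let $J$ be the tame analytic hypersurface formed by the
points where the two sides have different values. Removing $\Sigma$ does not disconnect an
open set. Hence $W$ is almost everywhere constant on every connected open set disjoint from $J$.

By Sard's theorem, the critical values of the two projections $J\to\Omega$ form a null tame
set. Delete its closure from $\Omega$ and restrict $J$ accordingly. Now every local defining
function $F$ of $J$ has $\nabla_xF\ne0$ and $\nabla_yF\ne0$.

\textit{Step 2: finitely many thresholds.}
Since $r(W)=0$, the line spanned by $\nabla_xF$ is locally constant along each fibre
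$\{y:(x,y)\in J\}$. The fibre has finitely many components. So the tame set
\[
D=\{(x,\R\nabla_xF(x,y)):(x,y)\in J\}
\]
has finite fibres over $\Omega$. Near every $x_0$ outside a null set, it is a finite disjoint
union of analytic graphs, which we index by $a$. Choose $(x_0,y_1)\in J$ giving the $a$th line
at $x_0$, choose a vector $e$ not orthogonal to $\nabla_yF(x_0,y_1)$, and solve
$F(x,y_1+te)=0$ for $t=\alpha_a(x)$. The function $\alpha_a$ is tame and analytic near $x_0$,
and by continuity its gradient spans the $a$th line there. (For a single smooth piece of the
boundary, compare \cite{pst}.)

We thus cover almost all of $\Omega$ by countably many boxes $U$, each carrying finitely many
functions $\alpha_a$. In the same way we obtain boxes $V$ and functions $\beta_b$ of the second
variable. Fix a pair $U,V$. The set $J\cap(U\times V)$ is the union of the relatively open tame
sets $J_{ab}$ on which $\nabla_xF\parallel\nabla\alpha_a$ and
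$\nabla_yF\parallel\nabla\beta_b$. On $J_{ab}$ the map $(\alpha_a(x),\beta_b(y))$ has rank one,
so its image is a null tame subset of the plane. This image lies in finitely many vertical
lines, horizontal lines, and graphs of tame analytic functions $\gamma$ with nowhere vanishing
derivative on open intervals.

Discard those $x$ for which $\alpha_a(x)$ is the abscissa of one of the vertical lines or an
endpoint of one of the intervals. Discard those $y$ for which $\beta_b(y)$ is the ordinate of
one of the horizontal lines. Near any remaining point, $J$ lies in the union of those
hypersurfaces $\gamma(\alpha_a(x))=\beta_b(y)$ which pass through the point. With
$f_l=\gamma\circ\alpha_a$ and $g_l=\beta_b$, Step 1 gives (a).

\textit{Step 3: a common image.}
For the pair $U,V$ we have finitely many pairs $(f_l,g_l)$, defined on tame open sets.
Fix a set $S$ of indices. Partition the domains of $f_S$ and $g_S$ into cells on which their
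Jacobian matrices have constant rank. Then partition $\R^S$ into cells $\Pi$ compatibly with
the images of all these cells. Discard the non-open cells of the domains and the boundaries of
all the sets $f_S^{-1}(\Pi)$ and $g_S^{-1}(\Pi)$.

A remaining point $x_0$ lies in an open cell $\Gamma$, and $f_S$ maps a neighbourhood of $x_0$
into a single cell $\Pi\subset f_S(\Gamma)$. The rank of $f_S$ is
$\dim f_S(\Gamma)\ge\dim\Pi$, so $f_S$ is a submersion into $\Pi$. The same holds for $g_S$
near a remaining point $y_0$. If $f_S(x_0)=g_S(y_0)$, the two cells coincide. This proves (b).
\end{proof}

Fix $z_0$ as in Proposition \ref{prop:local} and work in a small neighbourhood of it. Put
$Z_S=\{\delta_l=0\text{ for all }l\in S\}$. By (b), $Z_S$ is a submanifold whose codimension
is the common rank of $f_S$ and $g_S$, and its conormal space is spanned by the $d\delta_l$,
$l\in S$. When an index $l$ is added to $S$, there are two possibilities. If the rank stays the
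same, then $\delta_l$ vanishes on $Z_S$. If it increases, then $df_l$ is independent of $df_S$,
$dg_l$ is independent of $dg_S$, and $\delta_l$ has nonzero differential on $Z_S$. In the
second case we say that $l$ \textit{cuts} $Z_S$.

A \textit{step function} on $Z_S$ is a function which is locally constant outside the
hypersurfaces $Z_{S\cup\{l\}}$, where $l$ runs over the indices which cut $Z_S$. We identify
step functions which agree almost everywhere near $z_0$. If $l$ cuts $Z_S$, the \textit{jump}
$\partial_lw$ of a step function $w$ is its limit from the side $\delta_l>0$ minus its limit
from the side $\delta_l<0$. This is a step function on $Z_{S\cup\{l\}}$.
The \textit{order} of $w$ is the largest $k\ge0$ for which some
$\partial_{l_k}\cdots\partial_{l_1}w$ is nonzero. The zero function is given order and degree
$-1$. By (a), $W$ is a step function on $Z_\emptyset$. Its order is at most $d$, because each
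jump raises the rank of $f_S$.

For hyperplane arrangements the next lemma is due to Varchenko--Gelfand \cite{vg}.

\begin{lemma}\label{lem:vg}
A step function of order at most $k$ is a polynomial of degree at most $k$ in the threshold
rules $H_l=I(\delta_l>0)$.
\end{lemma}

\begin{proof}
Across a given hypersurface, a monomial in the $H_l$ has no jump unless one of its factors
belongs to that hypersurface. If one does, the jump is $0$ or $\pm$ the product of the factors
which do not. Hence a polynomial of degree at most $k$ has order at most $k$.

Let $w$ have order at most $k$ on $Z_S$, with $k\ge0$, and be locally constant outside the
hypersurfaces indexed by a set $\Lambda$ of cutting indices. We show by induction on
$|\Lambda|$, for all $S$ and $k$ at once, that $w$ is a polynomial of degree at most $k$ in the
$H_l$, $l\in\Lambda$. If $\Lambda$ is empty, $w$ is constant. Otherwise take $l\in\Lambda$ and
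let $\Lambda'\subsetneq\Lambda$ consist of the indices which cut $Z_{S\cup\{l\}}$. The jump
$\partial_lw$ has order at most $k-1$. So it is a polynomial $P$ of degree at most $k-1$ in the
$H_{l'}$, $l'\in\Lambda'$, with $P=0$ if $k=0$. On $Z_S$ the function $w-H_lP$ has order at
most $k$ and no jump across $Z_{S\cup\{l\}}$. It therefore extends to a function which is
locally constant outside the hypersurfaces indexed by $\Lambda'$, and the induction hypothesis
applies to it.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Spectra of curved boundaries and corners}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $d_K$ denote the uniform distance between distribution functions. Changing one weight
changes $A$ by a matrix of rank at most two. The bounded differences inequality, applied to the
open and closed half-lines ending at the $(j/n)$-quantiles of $\E\mu_n$, and the Borel--Cantelli
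lemma give
\begin{equation}\label{eq:conc}
d_K(\mu_n,\E\mu_n)\to0\quad\text{a.s.}
\end{equation}
So it is enough to estimate expectations.

For a kernel $K$ and probability measures $P,Q$, let $K_n$ be the $n\times n$ matrix
$(K(\xi_i,\eta_j))$, where all $\xi_i\sim P$ and $\eta_j\sim Q$ are independent. Put
$\nu_n(K,t)=\E N(K_n,t)/n$. Changing $P$ or $Q$ by $\varepsilon$ in total variation changes
$\nu_n$ by at most $\varepsilon$, by coupling and \eqref{eq:basic}.
Our lower bounds come from moving the row weights slightly and subtracting, so that only a
simple kernel survives. The next lemma justifies this.

\begin{lemma}\label{lem:transfer}
Let $P,Q$ be absolutely continuous probability measures on $\Omega$, and let $a_n$ be a
positive power of $n$ or of $\log n$. Let $B=B^{(n)}$ be a sum of a bounded number of kernels
$\pm W(Tx,y)$, where the maps $T$ depend on $n$ and $T_*P\to P$ in total variation.
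If $\nu_n(B,ca_n)\ge c$ for all large $n$, then the bulk scale is at least $a_n$.
\end{lemma}

\begin{proof}
By \eqref{eq:basic}, $\nu_n(W,c'a_n)\ge c'$ for some $c'>0$ and all large $n$. By (A2) there
are $\kappa>0$ and probability measures $P',Q'$, within $c'/4$ of $P,Q$ in total variation,
such that the law of $X$ dominates $\kappa P'$ and $\kappa Q'$. We may thus generate each
weight in the first half of the vertex set by drawing from $P'$ with probability $\kappa$, and
do likewise with $Q'$ in the second half. With probability tending to one, at least
$n'=\lfloor\kappa n/3\rfloor$ such draws are made in each half. Then $A$ has a submatrix
distributed as $W_{n'}$ under $P',Q'$. Hence $\E N(A,c'a_{n'})\ge c'n'/3$ for large $n$, and
\eqref{eq:conc} completes the proof.
\end{proof}

For an integer $b\ge1$ put
\[
\chi_b(s)=\sum_{i=0}^b(-1)^i\binom bi I(s+i>0).
\]
This is a nonzero step function supported in $[-b,0]$, and its Fourier transform satisfies
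\begin{equation}\label{eq:chi}
|\widehat{\chi_b}(\tau)|=\frac{|2\sin\pi\tau|^b}{2\pi|\tau|}.
\end{equation}

\begin{proposition}\label{prop:curved}
If $r=r(W)\ge1$, the bulk scale is at least $n^{r/(2r+2)}$.
\end{proposition}

\begin{proof}
Work near a point where the rank $r$ is attained. After permuting coordinates, $W$ or $1-W$
equals $I(x_1>\varphi(x',y))$ almost everywhere, where $x=(x_1,x')$ and $\nabla_y\varphi\ne0$.
The matrix with rows $\nabla_y\varphi$ and $\partial_{x_j}\nabla_y\varphi$, $j\ge2$, has rank
at least $r+1$ nearby. Let $P,Q$ be uniform on small cubes centred at the two components of the
point. Put $h=n^{-1/(r+1)}$ and
\[
B(x,y)=\sum_{i=0}^{r+1}(-1)^i\binom{r+1}{i}W\bigl((x_1+ih,x'),y\bigr)
=\pm\chi_{r+1}\Bigl(\frac{x_1-\varphi(x',y)}{h}\Bigr).
\]
Then $B$ is bounded, $\iint B^2\,dP\,dQ\ge ch$, and the integral of $B^2$ in either variable is
at most $Ch$.

We recall H\"ormander's estimate \cite{hor}. If $\Phi$ is real and smooth, $a$ is smooth with
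compact support, and the mixed Hessian of $\Phi$ has rank at least $m$ on the support of $a$,
then the operator with kernel $e^{iR\Phi}a$ has $L^2$ norm $O(R^{-m/2})$. (One reduces to a
nonsingular $m\times m$ minor by a partition of unity and by freezing the other variables.)
We apply it to the phase $\sigma\varphi(x',y)$ in the variables $(\sigma,x')$ and $y$, with
$1\le|\sigma|\le2$. For $R\ge1$ and $\psi\in L^2(Q)$ this gives
\[
\int_{R\le|\tau|\le2R}\int\Bigl|\int e^{-2\pi i\tau\varphi(x',y)}\psi(y)\,dQ(y)\Bigr|^2
dx'\,d\tau\le CR^{-r}\|\psi\|^2,
\]
where $x'$ ranges over its cube. Take the Fourier transform in $x_1$. By Plancherel's theorem
and \eqref{eq:chi}, the operator with kernel $B$ satisfies
\[
\|B\|^2\le Ch^{2+2r}+Ch^2\sum_{R=1,2,4,\dots}R^{-r}\min(hR,1)^{2r}\le Ch^{2+r}.
\]
Hence $\operatorname{tr}(BB^*)^2\le Ch^{3+r}$. Separating the terms with repeated row or column
indices, we obtain
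\[
\E\operatorname{tr}(B_nB_n^*)^2\le C(n^4h^{3+r}+n^3h^2+n^2h)\le Cn(nh)^2 .
\]
Also $\E\operatorname{tr}B_nB_n^*\ge cn(nh)$. The Paley--Zygmund inequality, applied to the
square of a uniformly chosen singular value, gives $\nu_n(B,c\sqrt{nh})\ge c$.
Since $\sqrt{nh}=n^{r/(2r+2)}$, Lemma \ref{lem:transfer} applies.
\end{proof}

For corners we need a sampling estimate of the kind used in \cite{kg}. Singular values $s_i$
are listed in decreasing order and completed by zeros.

\begin{lemma}\label{lem:sample}
Let $K$ be a real kernel such that the integral of $K^2$ in either variable is at most $\rho$.
Then
\[
\E\sum_i\bigl(n^{-2}s_i(K_n)^2-s_i(K)^2\bigr)^2
\le\frac{4\rho^2}{n}+\frac{2}{n^2}\iint K^4\,dP\,dQ .
\]
\end{lemma}

\begin{proof}
The operator $n^{-1}\sum_iK(\xi_i,\cdot)\otimes K(\xi_i,\cdot)$ has mean $K^*K$, and its
variance in Hilbert--Schmidt norm is at most $\rho^2/n$. Its nonzero eigenvalues are those of
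the matrix $G=n^{-1}(\int K(\xi_i,y)K(\xi_{i'},y)\,dQ(y))_{i,i'}$. Put
$\zeta_j=n^{-1/2}(K(\xi_i,\eta_j))_i$. Given the $\xi_i$, the matrix $n^{-2}K_nK_n^*$ is the
average of the independent matrices $\zeta_j\zeta_j^*$, each with mean $G$. Therefore
\[
\E\|n^{-2}K_nK_n^*-G\|_F^2\le\frac{\E|\zeta_1|^4}{n}
\le\frac{\rho^2}{n}+\frac1{n^2}\iint K^4\,dP\,dQ .
\]
Apply the Hoffman--Wielandt inequality to each of the two comparisons.
\end{proof}

\begin{proposition}\label{prop:corner}
Suppose that \textup{(a)} and \textup{(b)} of Proposition \ref{prop:local} hold near a point
$z_0$, and that $W$ has order $k\ge2$ there. Then the bulk scale is at least $(\log n)^{k-1}$.
\end{proposition}

\begin{proof}
\textit{Step 1: coordinates.}
Put $Z_j=Z_{\{1,\dots,j\}}$, $w_0=W$ and $w_j=\partial_jw_{j-1}$, where the indices are
relabelled so that $j$ cuts $Z_{j-1}$ for $j\le k$ and $w_k\ne0$. Choose $z\in Z_k$ close to
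$z_0$ such that $w_k(z)\ne0$ and the only $\delta_l$ vanishing at $z$ are those which vanish on
$Z_k$. We work near $z$ and forget the other indices. There $w_k$ is a nonzero constant.

Complete $u=(f_1,\dots,f_k)(x)$ and $v=(g_1,\dots,g_k)(y)$ to coordinate systems for $x$ and
$y$. Each remaining $\delta_l$ vanishes whenever $u=v$, so
\[
\delta_l=\varphi_l(u)-\varphi_l(v)
\]
for an analytic function $\varphi_l$. In particular $W$ depends only on $(u,v)$, up to a null
set. We shall take $P$ and $Q$ uniform on small boxes in these coordinates, with $u$ and $v$
ranging over the same cube. After a translation and a dilation this cube is $[0,1]^k$.

\textit{Step 2: finite differences.}
Put $h_j=n^{-2/3^j}$ for $1\le j\le k$. We use $(u,v_j,\dots,v_k)$ as coordinates on $Z_{j-1}$,
and thereby regard $w_{j-1}$ as a function of $(u,v)$ independent of $v_1,\dots,v_{j-1}$.
Let $\Lambda_j$ contain exactly one index for each hypersurface $Z_{j-1}\cap\{\delta_l=0\}$ of
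$Z_{j-1}$ other than $Z_j$. By the alternative stated after Proposition \ref{prop:local}, the
gradients of the $\varphi_l$, $l\in\Lambda_j\cup\{j\}$, in the variables $u_j,\dots,u_k$ are
nonzero and pairwise independent. As $\varphi_j(u)=u_j$, for each $l\in\Lambda_j$ there is
locally a smooth vector field
\[
e_l(u)=(0,\dots,0,1,*,\dots,*),\qquad e_l\cdot\nabla\varphi_l=0,
\]
with the $1$ in position $j$. Let $e_0$ be the $j$th coordinate vector, and define
\[
\Delta_jK(u,v)=\sum_{S\subset\Lambda_j\cup\{0\}}(-1)^{|S|}K(T_Su,v),
\qquad T_Su=u+h_j\sum_{l\in S}e_l(u).
\]
With $b_j=|\Lambda_j|+1$, we claim that for each $u$
\begin{equation}\label{eq:onestep}
\Delta_jw_{j-1}(u,v)=\chi_{b_j}\Bigl(\frac{u_j-v_j}{h_j}\Bigr)w_j(u,v)
\end{equation}
outside a set of $(v_j,\dots,v_k)$ of measure $O(h_j^2)$, uniformly in $u$.

By independence of the gradients, we may discard the points within distance $Ch_j$ of two
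different hypersurfaces, for a large constant $C$. If a remaining point is near no
hypersurface, both sides of \eqref{eq:onestep} vanish. If it is near the one with index $l$,
then $w_{j-1}$ is a constant plus a constant multiple of $H_l$ at all the points involved.
For $l=j$ the multiple is $w_j(u,v)$, and \eqref{eq:onestep} follows from
$(T_Su)_j=u_j+|S|h_j$. For $l\in\Lambda_j$ the right side vanishes. On the left, the terms for
$S\not\ni l$ and $S\cup\{l\}$ cancel unless $\varphi_l(u_1,\dots,u_{j-1},v_j,\dots,v_k)$ lies
between $\varphi_l(T_Su)$ and $\varphi_l(T_{S\cup\{l\}}u)$. These two numbers differ by
$O(h_j^2)$, because $e_l\cdot\nabla\varphi_l=0$. This proves the claim.

The operator $\Delta_j$ does not move $u_1,\dots,u_{j-1}$. Induction on $j$ therefore gives
\[
B:=\Delta_k\cdots\Delta_1W=w_k\prod_{j=1}^k\chi_{b_j}\Bigl(\frac{u_j-v_j}{h_j}\Bigr)
\]
outside a set of measure at most
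\[
C\sum_{j=1}^kh_1\cdots h_{j-1}h_j^2=C\sum_{j=1}^kn^{-1-3^{-j}}=o(1/n).
\]
Let $B'$ be the product of the functions $\chi_{b_j}$ above, periodized to a convolution kernel
on $(\R/\mathbb{Z})^k$. Periodization affects only the rows with some $u_j$ within $O(h_j)$ of
$0$ or $1$. Hence $\E\rank(B_n-w_kB'_n)=o(n)$. The maps occurring in $B$ tend to the identity in
$C^1$, so they satisfy the hypothesis of Lemma \ref{lem:transfer}. It remains to prove that
$\nu_n(B',cL)\ge c$, where $L=(\log n)^{k-1}$.

\textit{Step 3: the convolution kernel.}
The singular values of the operator $B'$ are
\[
\sigma_m=\prod_{j=1}^kh_j|\widehat{\chi_{b_j}}(h_jm_j)|
\le\frac{C}{\prod_j(1+|m_j|)},\qquad m\in\mathbb{Z}^k .
\]
So the number $D(t)$ of those exceeding $t$ satisfies
\begin{equation}\label{eq:Dup}
D(t)\le Ct^{-1}\log^{k-1}(2/t),\qquad0<t\le1 .
\end{equation}
Now let $n^{-1}\le t\le n^{-1+3^{-k}/2}$. For a small constant $c_0$, consider the boxes
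$\prod_j[2^{a_j},2^{a_j+1})$ with integers $a_j$ such that $2^{a_j}\ge1/h_j$ and
$\sum_ja_j=\lfloor\log_2(c_0/t)\rfloor$. Since $h_1\cdots h_k=n^{-1+3^{-k}}$, there are at
least $cL$ such boxes. Each contains at least $c/t$ integer points with
$|\sin\pi h_jm_j|\ge1/2$ for all $j$. By \eqref{eq:chi}, $\sigma_m>t$ at these points.
Thus, in this range of $t$,
\[
c_1L/t\le D(t)\le C_1L/t .
\]

Take $t=RL/n$, where $R\ge1$ is a constant to be chosen. Remove from the Fourier series of $B'$
the terms with $\sigma_m>4C_1t/c_1$, and call the remainder $K$. The removed part has rank at
most $c_1n/(4R)$, and $K$ has at least $3c_1n/(4R)$ singular values above $t$. By
\eqref{eq:Dup}, Parseval's identity and the Hausdorff--Young inequality,
\[
\rho=\sum\sigma_m^2\le CtL,\qquad
\iint K^4\le\Bigl(\sum\sigma_m^{4/3}\Bigr)^3\le CtL^3 .
\]
Here the sums run over the frequencies of $K$, and $C$ does not depend on $R$. By Lemma
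\ref{lem:sample}, the expected number of $i$ with $s_i(K)>t$ and $s_i(K_n)\le nt/2$ is at most
\[
\frac{C}{t^4}\Bigl(\frac{t^2L^2}{n}+\frac{tL^3}{n^2}\Bigr)\le\frac{Cn}{R^2}.
\]
For large $R$ this is at most $c_1n/(4R)$. Restoring the removed part, we obtain
$\nu_n(B',RL/2)\ge c_1/(4R)$, as required.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Limit theorems}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We first pass from the local definition of the degree to a finite description. Suppose that
$\deg W\le k$, where $1\le k<\infty$. Given $\varepsilon>0$, choose a compact set
$\Omega_1\subset\Omega_0$ with $\mathbb{P}(X\in\Omega_1)>1-\varepsilon$. Cover
$\Omega_1\times\Omega_1$ by finitely many of the neighbourhoods in the definition, shrunk so
that each function $f$ or $g$ has one partial derivative which vanishes nowhere. Take the open
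cubes of a fine grid which meet $\Omega_1$, and let $O$ be their union. If the grid is fine
enough, the closure of each product of two cubes lies in one of the neighbourhoods.

Let $A^O$ be the principal submatrix of $A$ on the vertices with weight in $O$. Almost surely
it is the sum of a bounded diagonal matrix and a fixed linear combination of boundedly many
matrices, each an entrywise product of at most $k$ threshold matrices on one block.
Theorem \ref{thm:prod} and \eqref{eq:basic} give
\begin{equation}\label{eq:upper}
N(A^O,t)\le\frac{Cn(\log 2n)^{k-1}}{t},\qquad t>0 .
\end{equation}
Since $\rank(A-A^O)\le2\varepsilon n$ for large $n$, we conclude that
\begin{equation}\label{eq:upper2}
\deg W\le k\quad\Longrightarrow\quad\text{the bulk scale is at most }(\log n)^{k-1}.
\end{equation}

\begin{theorem}\label{thm:conv}
Assume that $\deg W\le1$ and that $X$ has a density. There is a non-random probability measure
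$\mu$ such that
\[
\lim_{n\to\infty}d_K(\mu_n,\mu)=0\quad\text{a.s.}
\]
In particular, for every $\lambda\in\R$ the multiplicity of $\lambda$, divided by $n$,
converges to $\mu(\{\lambda\})$.
\end{theorem}

\begin{proof}
By \eqref{eq:conc} it suffices to show that $\E\mu_n$ is a Cauchy sequence for $d_K$.
Changing the law of $X$ by $\varepsilon$ in total variation moves each $\E\mu_n$ by at most
$2\varepsilon$. So we may assume that $p$ is continuous, with compact support in a set $O$ as
above. By \eqref{eq:upper}, \eqref{eq:conc} and Lemma \ref{lem:luck}, it is then enough to
prove that $\E\mu_n$ converges weakly to a probability measure.

\textit{Step 1: a sparse approximation.}
Almost everywhere on $O\times O$ we have a finite sum
\[
W(x,y)=W_0(x,y)+\sum_lc_l\,I(x\in U_l,\ y\in V_l)\,I(f_l(x)>g_l(y)),
\]
where $U_l,V_l$ are cubes of the grid and $W_0$ is constant on products of cubes. By averaging
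with the transpose, we may assume that $W_0$ is symmetric and that the list of terms is
invariant under $(U,V,f,g)\mapsto(V,U,-g,-f)$. By scaling, we may assume $|f_l|,|g_l|<1/8$.
For a real function $\psi$, let $[\psi]$ be the symmetric matrix with entries
\[
\sum_lc_l\,I(X_i\in U_l,\ X_j\in V_l)\,\psi(f_l(X_i)-g_l(X_j)),
\]
the diagonal included. Let $\omega$ have period one and equal $1$ on $(0,1/2)$, $0$ on
$(-1/2,0)$ and $1/2$ at $0$. Up to a matrix of bounded rank, almost surely
\[
A=[\omega]-\operatorname{diag}(w(X_i)).
\]
Here $w(x)$ is determined by the cube containing $x$ and the signs of the $f_l(x)-g_l(x)$.

Fix $M\ge1$, put $h=M/n$, and let $\omega_h$ be the average of the translates of $\omega$ over
$[-h,h]$. For large $n$ and $|t|<1/4$,
\[
\omega(t)=\omega_h(t)+\kappa(t/h),\qquad
\kappa(s)=\tfrac12\operatorname{sgn}(s)\max(1-|s|,0).
\]
The $m$th Fourier coefficient of $\omega_h$ is $O(h^{-1}m^{-2})$. The frequencies
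$|m|\le n/\sqrt M$ contribute a matrix of rank $O(n/\sqrt M)$ to $[\omega_h]$. The remainder
$\psi$ has squared $L^2$ norm $O(n^{-1}M^{-1/2})$ over a period, and supremum norm
$O(M^{-1/2})$. For $i\ne j$ the law of $f_l(X_i)-g_l(X_j)$, restricted to the event
$\{X_i\in U_l,X_j\in V_l\}$, has a bounded density. Thus $\E\|[\psi]\|_F^2\le Cn/\sqrt M$, with
$C$ independent of $M$. Put
\[
B=[\kappa(\cdot/h)]-\operatorname{diag}(w(X_i)).
\]
By the rank and Hoffman--Wielandt inequalities, the L\'evy distance between the mean spectral
distributions of $A$ and $B$ tends to zero when first $n\to\infty$ and then $M\to\infty$.
The L\'evy metric is complete, so it suffices to prove convergence for $B$ with $M$ fixed.

\textit{Step 2: moments.}
Expand $n^{-1}\E\operatorname{tr}B^m$ in closed walks, choosing one summand of $B$ for each
step. Group the walks by their pattern of repeated vertices. A pattern with $b$ distinct
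vertices contributes $(1+o(1))n^{b-1}$ times an integral over weights $x_1,\dots,x_b$, numbered
in order of first visit. Suppose that vertex $j\ge2$ is first entered from vertex $i<j$ through
the term $l$. On $V_l$ use as coordinates $g_l(x_j)$ and $d-1$ of the Euclidean coordinates,
denoted by $z_j$, and substitute
\[
g_l(x_j)=f_l(x_i)+s_j/n,\qquad|s_j|\le M .
\]
These substitutions cancel the factor $n^{b-1}$. The variables $(x_1,z,s)$ range over a fixed
bounded set, and the integrand is uniformly bounded.

We check that the integrand converges for each $(x_1,z,s)$. If it is not eventually zero, then
by compactness the equations with $s=0$ have a solution with all $x_j$ in the support of $p$.
Near that solution the $x_j$ are analytic functions of $t=1/n$, so the densities and Jacobians
converge. Every other factor is locally constant, or depends on the signs of finitely many
analytic functions of $t$, or has the form $\kappa(\phi(t)/(Mt))$ with $\phi$ analytic.
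As $t\downarrow0$, the sign of an analytic function $\phi$ is eventually constant, and
$\phi(t)/t$ has a limit in $[-\infty,\infty]$. So each factor converges.

By dominated convergence the $m$th moment converges. There are at most $m^m$ patterns and $C^m$
choices of summands, and each integral is at most $C^m$, where $C$ may depend on $M$. The
limiting moments are therefore at most $(Cm)^m$. They satisfy Carleman's condition, and weak
convergence follows.
\end{proof}

\begin{theorem}\label{thm:main}
Under \textup{(A1)} and \textup{(A2)}, exactly one of the following holds.
\begin{enumerate}
\item[\upshape(1)] $\deg W\le1$, and $\mu_n$ converges as in Theorem \ref{thm:conv}.
\item[\upshape(2)] $\deg W=k$ with $2\le k\le d$, and the bulk scale equals $(\log n)^{k-1}$.
\item[\upshape(3)] $\deg W=\infty$. In this case $r=r(W)$ satisfies $1\le r\le d-1$, and the
bulk scale is at least $n^{r/(2r+2)}$ and at most $n^{(d-1)/(2d)}$.
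\end{enumerate}
\end{theorem}

\begin{proof}
Suppose $r(W)=0$. If $W$ has order at most $1$ at every point of $\Omega_0\times\Omega_0$ in
Proposition \ref{prop:local}, then Lemma \ref{lem:vg} and Theorem \ref{thm:conv} give (1).
Otherwise let $k\in\{2,\dots,d\}$ be the largest order. Lemma \ref{lem:vg} gives $\deg W\le k$.
By Proposition \ref{prop:corner} and \eqref{eq:upper2}, the bulk scale equals $(\log n)^{k-1}$.
A smaller degree would contradict \eqref{eq:upper2}, so we have (2).

Suppose $r(W)\ge1$. Proposition \ref{prop:curved} gives the lower bound in (3), and then
\eqref{eq:upper2} forces $\deg W=\infty$. For the upper bound, extend $W$ by zero, and keep only
the vertices with $|X_i|\le R$ and $p(X_i)\le R$. For large $R$ this removes at most
$\varepsilon n$ vertices on average. Replace $W$ by its averages over products of grid cubes of
side $\eta$. On the relevant bounded set the new kernel has rank at most $C\eta^{-d}$.
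By tameness, $W$ has a bounded number of jumps on each line parallel to a coordinate axis.
Averaging in one coordinate at a time, we see that the error has $L^1$ norm at most $C\eta$.
It is bounded by one, so its squared $L^2$ norm obeys the same bound. Choose $\eta$ of order
$n^{-1/d}$ so that the rank is at most $\varepsilon n$. By \eqref{eq:basic},
\[
\E N(A,t)\le3\varepsilon n+Cn^{2-1/d}/t^2 .
\]
Take for $t$ a large multiple of $n^{(d-1)/(2d)}$ and use \eqref{eq:conc}.
\end{proof}

\begin{corollary}
Under \textup{(A1)} and \textup{(A2)}, the following are equivalent: $\deg W\le1$; $\mu_n$
converges weakly to a probability measure almost surely; some subsequence of $\E\mu_n$ is
tight. In particular, these properties do not depend on the density $p$.
\end{corollary}

\begin{corollary}
Under \textup{(A1)} and \textup{(A2)}, $\mu_n$ converges almost surely for every rule if $d=1$.
If $d=2$, then either $\mu_n$ converges almost surely, or the bulk scale equals $\log n$, or it
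equals $n^{1/4}$.
\end{corollary}

\noindent{\bfseries Remark}\enspace
The two bounds in case (3) agree when $r=d-1$. For $1\le r\le d-2$ we do not determine the exact
scale. In cases (2) and (3) no limit law for the rescaled spectrum is asserted.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Examples}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In each example $X$ may have any density satisfying (A2).

\medskip
\noindent\textit{Random interval graphs.}
Let $\Omega=\{0<x_1<x_2<1\}$, and join $x$ and $y$ when the intervals $[x_1,x_2]$ and
$[y_1,y_2]$ meet. This is the conjunction of two threshold conditions, but they cannot both
fail, so
\[
W(x,y)=1-I(x_1>y_2)-I(-x_2>-y_1).
\]
Hence the unscaled spectral distribution converges, and so does the normalized rank.

\medskip
\noindent\textit{Several thresholds.}
Let $\Omega=\R^k$, and join $x$ and $y$ when $x_j+y_j>\theta$ for every $j$. This rule is a
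product of $k$ threshold rules, and its $k$-fold jump is $1$ where all the equalities hold.
For $k\ge2$ the bulk scale therefore equals $(\log n)^{k-1}$. Adding unused coordinates shows
that every degree in Theorem \ref{thm:main} (2) occurs. The random permutation graph, with rule
$(x_1-y_1)(x_2-y_2)<0$ on $(0,1)^2$, has $W=H_1+H_2-2H_1H_2$ almost everywhere, where
$H_j=I(x_j>y_j)$. Its second jump is $-2$, so its bulk scale equals $\log n$.

\medskip
\noindent\textit{Geographical threshold graphs} \cite{mmk}.
A vertex has a weight $w>0$ and a position $z\in(0,1)^D$, so $d=D+1$. Two vertices are joined
when
\[
F=w+w'-\theta|z-z'|^\beta>0,\qquad\theta,\beta>0 .
\]
The spaces $(\nabla_xF)^\perp$ and $(\nabla_yF)^\perp$ are parametrized by the displacements of
$z$ and $z'$. In these parameters $\partial_x\partial_yF$ is $\theta$ times the Hessian of
$|\cdot|^\beta$ at $z-z'$. For $\beta\ne1$ this Hessian is nonsingular. Then $r(W)=D=d-1$, and
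the bulk scale equals $n^{D/(2D+2)}$.

\end{document}
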